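# Limits of bias reduction for the Conditional Tail Expectation of heavy-tailed distributions with oscillating tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

When losses have infinite variance, the Conditional Tail Expectation (CTE) can be estimated by extrapolating a Pareto tail. Deme *et al.* (2015) showed how to remove the bias caused by a power-like deviation from that tail. We determine how far this can go when the deviation oscillates. The extreme value index $\gamma$ lies in $(1/2,1)$ and the relative deviation is $t^\rho g(\log t)+O(t^\tau)$, where $\tau<\rho\le0$ and $g$ is a bounded function with spectrum in a given closed set $E$. We prove that the minimax risk is $n^{-\kappa+o(1)}$, where $2\kappa$ is a harmonic measure in a slit strip. The oscillating term costs nothing in the exponent if and only if $E$ has logarithmic capacity zero. The exponent exceeds the uncorrected one if and only if $E\ne\mathbb R$. For known $\gamma$ and $\rho$, and for $g$ in a Fourier ball with lower semicontinuous weight $w$, the uncorrected rate can be improved if and only if $\int \log w(\omega)\,e^{-2\pi|\omega|/(1-2\rho)}d\omega=\infty$. In particular, analyticity of $g$ is not enough.

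**Keywords:** Bias correction, conditional tail expectation, log-periodic tail, minimax lower bound, harmonic measure.

## 1 Introduction

Capital requirements in insurance and finance are commonly based on a quantile of the loss, or on the average loss beyond that quantile. For a loss $X\ge1$ with distribution function $F$, survival function $\bar F$ and quantile function $Q$, the second risk measure is

$$\mathbb C_\alpha[F]=\frac1{1-\alpha}\int_\alpha^1Q(s)\,ds,\qquad \alpha\in(0,1).$$

For continuous $F$ this is the CTE, $\mathbb E(X\mid X>Q(\alpha))$. We keep $\alpha$ fixed and observe independent copies $X_1,\dots,X_n$ of $X$, with empirical distribution function $F_n$.

The empirical CTE converges at rate $n^{-1/2}$ when the variance is finite (Brazauskas *et al.*, 2008). If $\bar F(x)\sim cx^{-1/\gamma}$ with $\gamma\in(1/2,1)$, its error is of order $n^{-(1-\gamma)}$. Peng (2001) for the mean, and Necir *et al.* (2010) for the CTE, do better by replacing the $k$ largest observations with a fitted Pareto tail. They assume a second-order condition, with auxiliary function $A$ and parameter $\rho<0$. If $A(t)$ is of order $t^\rho$, the best choice of $k$ gives an error of order $n^{-\kappa_\rho}$, where

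$$\kappa_\rho:=\frac{1-\gamma-\rho}{1-2\rho}.\tag{1}$$

We call this the *uncorrected rate*. Note that $\kappa_0=1-\gamma$. Deme *et al.* (2015) removed the leading bias term, at the price of multiplying the asymptotic variance by

$$\left(\frac{\gamma-\rho}{1-\gamma-\rho}\right)^2.\tag{2}$$

These results require the deviation from the Pareto tail to be a power times a slowly varying function. Many heavy tails carry instead a factor that oscillates in $\log x$. Examples are St. Petersburg and semistable laws (Csörgő and Megyesi, 2002), perpetuities in the arithmetic case (Kevei, 2017), and Pareto losses rounded to a fixed number of significant digits. We ask which oscillating deviations can be corrected.

The factor (2) suggests an answer. Its logarithm is twice the Green function of the half-plane $\{\Re z>1/2\}$ between the points $\gamma$ and $1-\rho$. So removing a power amounts to removing one point from a planar domain, which changes only a constant. An oscillating deviation removes a whole set, and a large enough set should change the rate.

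We make this precise in two steps. Theorem 1 gives the minimax exponent for every closed set of frequencies. Theorem 2 constrains the size of the frequencies rather than their location, and gives the limiting normalized risk up to constant factors. To our knowledge, the optimal rate for the CTE or the mean was not known for such tails, even in the log-periodic case.

The closest lower bounds concern the extreme value index. Hall and Welsh (1984), Drees (2001) and Carpentier and Kim (2015) treat deviations bounded by an envelope. Zhou (2026) expresses the cost of finitely many real power terms through products similar to (2). For the mean under moment conditions alone, see Devroye *et al.* (2016).

Several tools are borrowed. The link between minimax risk, modulus of continuity and linear estimators is due to Donoho and Liu (1991). Polyanskiy *et al.* (2017) and Polyanskiy and Wu (2019) evaluate such moduli by duality and complex analysis in other models. The role of harmonic measure in analytic continuation is classical (see Trefethen, 2020). Theorem 2 is modelled on the Szegő–Krein prediction formula (see Dym and McKean, 1976).

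Section 2 states the results, Section 3 works out examples, and Section 4 contains the proofs.

## 2 Main results

Throughout, $\tau<0$, $M\ge2$ and a compact interval $\Gamma\subset(1/2,1)$ are fixed. For $\gamma\in\Gamma$ and $\rho\in(\tau,0]$, we replace the second-order condition with the following one.

**Condition $(\mathcal O)$.** *The distribution $F$ is supported by $[1,\infty)$ and, for all $t\ge1$,*

$$t\bar F(t^\gamma)=c+t^\rho g(\log t)+r(t)\ \ge\ 1/M,$$

*where $|c|\le M$, $g:\mathbb R\to[-M,M]$ is measurable and $|r(t)|\le Mt^\tau$.*

If $\rho<0$ and $g$ is a non-zero constant, we are in the setting of Deme *et al.* (2015). If $\rho=0$, the tail need not be regularly varying. Atoms are allowed. The minimax risk over a class $\mathcal F$ is

$$R_n(\mathcal F)=\inf_{T_n}\sup_{F\in\mathcal F}\mathbb E_F\big|T_n-\mathbb C_\alpha[F]\big|.$$

Let $B$ be a Brownian motion in the complex plane, started at $\gamma$. For a closed set $\Sigma\subset\{1\le\Re z<1-\tau\}$, define

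$$\kappa(\Sigma)=\tfrac12\,\mathbb P\big(B\text{ hits }\{\Re z=1/2\}\text{ before }\Sigma\cup\{\Re z=1-\tau\}\big).\tag{3}$$

Since $\Re B$ is a martingale, $\kappa(\emptyset)=\kappa_\tau$ and $\kappa(\{\Re z=1-\rho\})=\kappa_\rho$. Hence $0<\kappa_0\le\kappa(\Sigma)\le\kappa_\tau<1/2$.

On the event that $B$ hits $\{\Re z=1-\rho\}$ before $\{\Re z=1/2\}$, the imaginary part of the hitting point has the defective density

$$P(\omega)=\frac1{1-2\rho}\;\frac{\sin(2\pi\kappa_\rho)}{\cosh\big(2\pi\omega/(1-2\rho)\big)-\cos(2\pi\kappa_\rho)}.\tag{4}$$

This is the Poisson kernel of the strip (Widder, 1961).

### 2.1 The minimax exponent for a set of frequencies

The Carleman transform of a bounded function $g$ is

$$\hat g(\zeta)=\int_0^\infty e^{\zeta s}g(s)\,ds\quad(\Re\zeta<0),\qquad \hat g(\zeta)=-\int_{-\infty}^0e^{\zeta s}g(s)\,ds\quad(\Re\zeta>0).$$

Let $E\subset\mathbb R$ be non-empty, closed and symmetric. We say that $g$ has *spectrum in $E$* if $\hat g$ extends analytically to the complement of $iE$. Equivalently, the distributional Fourier transform of $g$ is supported by $E$ (Arendt *et al.*, 2011, Chapter 4). A trigonometric polynomial with frequencies in $E$ has this property.

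A *shape* is a pair $a=(\rho,E)$, and its *slit* is $\Sigma_a=1-\rho+iE$. We write $\mathcal F(\gamma,a)$ for the distributions satisfying $(\mathcal O)$ with some $g$ whose spectrum is in $E$. For a family $\mathcal A$ of shapes, $\mathcal F(\gamma,\mathcal A)$ is the union of these classes.

The family $\mathcal A$ is called *compact* if every sequence in $\mathcal A$ has a subsequence $(\rho_j,E_j)$ with the following property: for some $(\rho,E)\in\mathcal A$, we have $\rho_j\to\rho$, and $E$ contains all limit points of all sequences $\omega_j\in E_j$. A single shape forms a compact family.

Our estimator is of minimum distance type, for the metric

$$d(F,G)^2=\int_1^\infty\Big(\sqrt{\bar F(x)}-\sqrt{\bar G(x)}\Big)^2\frac{dx}x.$$

The model $\mathcal M=\bigcup_{\gamma'\in\Gamma}\mathcal F(\gamma',\mathcal A)$ is separable for $d$. Fix a dense sequence in it, and let $\widehat F_n$ be its first member $G$ with $d(F_n,G)\le\inf_{G'\in\mathcal M}d(F_n,G')+1/n$. The estimator $\mathbb C_\alpha[\widehat F_n]$ uses $\tau$, $M$, $\Gamma$ and $\mathcal A$. It does not use $\gamma$ or the true shape.

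**Theorem 1.** *Let $\mathcal A$ be a compact family of shapes, let $\gamma\in\Gamma$ and set $\kappa^*=\inf_{a,a'\in\mathcal A}\kappa(\Sigma_a\cup\Sigma_{a'})$.*

*(i) For all $a,a'\in\mathcal A$,*

$$\liminf_{n\to\infty}\ n^{\kappa(\Sigma_a\cup\Sigma_{a'})}R_n(\mathcal F(\gamma,\mathcal A))>0.$$

*(ii) For every $\varepsilon>0$,*

$$\sup_{F\in\mathcal F(\gamma,\mathcal A)}\mathbb E_F\big|\mathbb C_\alpha[\widehat F_n]-\mathbb C_\alpha[F]\big|=O(n^{-\kappa^*+\varepsilon}).$$

*Consequently, $R_n(\mathcal F(\gamma,\mathcal A))=n^{-\kappa^*+o(1)}$.*

For a single shape, the exponent lies between $\kappa_\rho$ (no correction) and $\kappa_\tau$ (complete correction). Both extreme cases can be characterized.

**Corollary 1.** *Let $a=(\rho,E)$, and let $h(E)$ be the probability that $B$ hits $\Sigma_a$ before leaving the strip $\{1/2<\Re z<1-\tau\}$. The minimax exponent over $\mathcal F(\gamma,a)$ is*

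$$\kappa(\Sigma_a)=\kappa_\tau-\frac{\rho-\tau}{1-2\tau}\,h(E).\tag{5}$$

*Moreover:*

*(i) $\kappa(\Sigma_a)=\kappa_\tau$ if and only if $E$ has logarithmic capacity zero;*

*(ii) $\kappa(\Sigma_a)>\kappa_\rho$ if and only if $E\ne\mathbb R$;*

*(iii) $\kappa(\Sigma_a)-\kappa_\rho\le\frac{\rho-\tau}{1-2\tau}\int_{\mathbb R\setminus E}P(\omega)\,d\omega$.*

Thus any gap in the spectrum, however narrow or remote, allows a polynomial gain. On the other hand, a spectrum of Lebesgue measure zero, such as a symmetric middle-thirds Cantor set, can already prevent complete correction.

### 2.2 When can the uncorrected rate be improved?

Let $w:\mathbb R\to[1,\infty]$ be even and lower semicontinuous. Denote by $\mathcal G(\gamma,\rho,w)$ the distributions satisfying $(\mathcal O)$ with

$$g(s)=\int e^{i\omega s}\,\xi(d\omega),\qquad\int w\,d|\xi|\le M,$$

for some complex measure $\xi$. The faster $w$ grows, the smoother $g$ is. In this subsection the estimators may depend on $\gamma$, $\rho$ and $w$.

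**Theorem 2.** *Let $J(w)=\int\log w(\omega)\,P(\omega)\,d\omega\in[0,\infty]$. There are constants $0<C_1\le C_2<\infty$, depending only on $(\alpha,\gamma,\rho,\tau,M)$, such that*

$$C_1e^{-J(w)}\le\liminf_{n\to\infty}n^{\kappa_\rho}R_n(\mathcal G(\gamma,\rho,w))\le\limsup_{n\to\infty}n^{\kappa_\rho}R_n(\mathcal G(\gamma,\rho,w))\le C_2e^{-J(w)}.$$

**Corollary 2.** *We have $R_n(\mathcal G(\gamma,\rho,w))=o(n^{-\kappa_\rho})$ if and only if*

$$\int_{\mathbb R}\log w(\omega)\,\exp\Big(-\frac{2\pi|\omega|}{1-2\rho}\Big)\,d\omega=\infty.\tag{6}$$

*Otherwise, the minimax risk has exact order $n^{-\kappa_\rho}$.*

The criterion does not involve $\gamma$. For $\rho=0$, it decides whether the rate of the empirical CTE can be beaten.

Both theorems concern rates. We claim neither a limit law nor an efficient algorithm for $\widehat F_n$, and the upper bound of Theorem 1 is sharp only up to a factor $n^{o(1)}$.

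## 3 Examples

### 3.1 Log-periodic tails

If $g$ is bounded with period $L$, then $\hat g(\zeta)=(1-e^{\zeta L})^{-1}\int_0^Le^{\zeta s}g(s)\,ds$. Its spectrum is therefore in $(2\pi/L)\mathbb Z$. No smoothness is needed. For instance, the law $\mathbb P(X=2^{\gamma j})=2^{-j}$, $j\ge1$, satisfies $(\mathcal O)$ with $\rho=0$ and $L=\log2$.

Let $\rho$ range over a compact subset of $(\tau,0]$ and $L$ over a compact subset of $(0,\infty)$. The resulting family is compact. The union of two of its slits is countable, so $B$ almost surely avoids it and $\kappa^*=\kappa_\tau$.

A log-periodic term can thus be removed completely, in the sense of exponents, with $\gamma$, $\rho$, the period and the waveform all unknown. Taking $\rho=0$, we recover without regular variation the exponent that Necir *et al.* (2010) and Deme *et al.* (2015) reach for second-order parameter $\tau$.

Two incommensurable periods behave in two opposite ways. If $g$ is a sum of bounded functions with periods $2\pi$ and $\sqrt2\pi$, its spectrum is in $\mathbb Z\cup\sqrt2\mathbb Z$ and the exponent is $\kappa_\tau$. If $g$ may be any trigonometric polynomial bounded by $M$ with frequencies in $\mathbb Z+\sqrt2\mathbb Z$, the exponent falls to $\kappa_\rho$. Indeed, Lemma 5 below with $E=\mathbb R$ uses finitely many frequencies, and by continuity they can be taken in any dense set.

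### 3.2 A band of frequencies

Let $E=[-\Omega,\Omega]$ with $\Omega>0$, and let $\tau=2\rho-1/2$, so that the slit is in the middle of the strip. With $b=\cosh(2\pi\Omega/(1-2\rho))$,

$$h(E)=\int_{2\pi\kappa_\rho}^\pi\frac{d\theta}{\sqrt{b-\cos\theta}}\Big/\int_0^\pi\frac{d\theta}{\sqrt{b-\cos\theta}}.\tag{7}$$

As $\Omega\to0$, the loss $\kappa_\tau-\kappa(\Sigma_a)$ is of order $1/\log(1/\Omega)$. Even very slow oscillations are therefore expensive. As $\Omega\to\infty$, the gain over $\kappa_\rho$ vanishes exponentially fast, by Corollary 1(iii).

### 3.3 Smooth oscillations

Take $w(\omega)=\exp(|\omega|^\beta)$ with $\beta>1$. Then $g$ is entire, so its values on any interval determine it. Nevertheless (6) fails, and no estimator improves on the order $n^{-\kappa_\rho}$.

The transition occurs at doubly exponential weights. For $w(\omega)=\exp(e^{\beta|\omega|})$, an improvement is possible exactly when $\beta\ge2\pi/(1-2\rho)$. This differs sharply from noiseless prediction, where the Szegő–Krein integral has the kernel $(1+\omega^2)^{-1}$.

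## 4 Proofs

We write $\mu_F=1+\int_1^\infty\bar F$ for the mean, and $C$ for constants that may change from line to line. Condition $(\mathcal O)$ gives

$$x^{-1/\gamma}/M\le\bar F(x)\le3Mx^{-1/\gamma},\qquad x\ge1.\tag{8}$$

We shall use the following consequence of the subharmonicity of $\log|\varphi|$. If $\varphi$ is analytic and bounded on an open set that contains the path of $B$ up to an almost surely finite stopping time $\sigma$, then

$$\log|\varphi(\gamma)|\le\mathbb E\log|\varphi(B_\sigma)|.\tag{9}$$

The first lemma reduces the CTE to the mean. Put $q=3M/(1-\alpha)$ and

$$\Psi(F)=\min_{1\le y\le q}\Big\{(1-\alpha)y-1-\int_1^y\bar F\Big\}.$$

**Lemma 1.** *Under $(\mathcal O)$, $(1-\alpha)\mathbb C_\alpha[F]=\mu_F+\Psi(F)$. For all distributions $F,G$ on $[1,\infty)$,*

$$|\Psi(F)-\Psi(G)|\le\int_1^q|\bar F-\bar G|\le2q\,d(F,G).$$

**Proof of Lemma 1.** The convex function $y\mapsto(1-\alpha)y+\int_y^\infty\bar F$ is minimal at $y=Q(\alpha)$, where it equals $\int_\alpha^1Q$ (Rockafellar and Uryasev, 2002). By (8), $Q(\alpha)\in[1,q]$, which gives the identity. The first inequality is immediate. The second follows from $|\bar F-\bar G|\le2|\sqrt{\bar F}-\sqrt{\bar G}|$ and the Cauchy–Schwarz inequality. ∎

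The next two lemmas give the upper bound of Theorem 1. For $F\in\mathcal F(\gamma,a)$ and $\Re z<1$, let

$$\mathcal T_F(z)=\int_0^\infty e^{zs}\bar F(e^{\gamma s})\,ds=\frac1\gamma\int_1^\infty x^{z/\gamma-1}\bar F(x)\,dx.$$

**Lemma 2.** *The function $\mathcal T_F$ extends analytically to $\{\Re z<1-\tau\}\setminus(\{1\}\cup\Sigma_a)$, where*

$$|\mathcal T_F(z)|\le\frac{7M}{\operatorname{dist}(z,\{1\}\cup\Sigma_a)}+\frac M{1-\tau-\Re z}.$$

**Proof of Lemma 2.** The extension is

$$\mathcal T_F(z)=\frac c{1-z}+\hat g(z-1+\rho)+\int_0^\infty e^{(z-1)s}r(e^s)\,ds.$$

It suffices to show that $|\hat g(\zeta)|\le6M/D$, where $D=\operatorname{dist}(\zeta,iE)$. Since $|\hat g(\zeta)|\le M/|\Re\zeta|$, this is clear if $|\Re\zeta|\ge D/4$.

Otherwise we use a standard device of Carleman type. Let $\zeta_0=i\Im\zeta$ and $R=D/2$. The closed disc with centre $\zeta_0$ and radius $R$ does not meet $iE$. On its boundary, $|1+(u-\zeta_0)^2/R^2|=2|\Re u|/R$. By the maximum principle,

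$$\big|(1+(u-\zeta_0)^2/R^2)\,\hat g(u)\big|\le2M/R$$

on the whole disc. As $|\zeta-\zeta_0|\le R/2$, we get $|\hat g(\zeta)|\le8M/(3R)\le6M/D$. ∎

**Lemma 3.** *Under the assumptions of Theorem 1, let $0<b<2\kappa^*$. There is a constant $C$ such that $|\mu_F-\mu_G|\le C\,d(F,G)^b$ for all $F\in\mathcal F(\gamma,\mathcal A)$ and $G\in\mathcal M$.*

**Proof of Lemma 3.** Suppose not. Then there are $F_j\in\mathcal F(\gamma,a_j)$ and $G_j\in\mathcal F(\gamma_j,a_j')$ with

$$|\mu_{F_j}-\mu_{G_j}|>j\,d_j^{\,b},\qquad d_j:=d(F_j,G_j).\tag{10}$$

The means are bounded on $\mathcal M$, so $d_j\to0$.

This forces $\gamma_j\to\gamma$. Indeed, suppose that $|\gamma_j-\gamma|$ stays bounded away from zero along a subsequence. By (8), on some fixed interval $[x_0,2x_0]$ one of $\bar F_j,\bar G_j$ is at least four times the other, and both are bounded below. Then $d_j$ stays bounded away from zero, which is impossible.

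By compactness, we may assume that $(a_j)$ and $(a_j')$ have limits $a,a'\in\mathcal A$ in the sense of Section 2.1. Set

$$\Sigma^*=\{1\}\cup\Sigma_a\cup\Sigma_{a'},\qquad\lambda_j=\gamma_j/\gamma,\qquad\Delta_j(z)=\mathcal T_{F_j}(z)-\lambda_j\mathcal T_{G_j}(\lambda_jz),$$

where $\mathcal T_{G_j}$ is formed with its own index $\gamma_j$. For $\Re z<\min(1,1/\lambda_j)$,

$$\Delta_j(z)=\frac1\gamma\int_1^\infty x^{z/\gamma-1}(\bar F_j-\bar G_j)(x)\,dx.$$

In particular, $\gamma\Delta_j(\gamma)=\mu_{F_j}-\mu_{G_j}$.

*Choice of a domain.* For small $\delta>0$, let

$$D_\delta=\{z:\ 1/2-\delta<\Re z<1-\tau-\delta,\ \ |\Im z|<1/\delta,\ \ \operatorname{dist}(z,\Sigma^*)>\delta\}.$$

Let $p_\delta$ be the probability that $B$ leaves $D_\delta$ through the line $\Re z=1/2-\delta$.

Consider the event in (3) for $\Sigma=\Sigma_a\cup\Sigma_{a'}$. Almost surely, $B$ avoids the point $1$, and it enters $\{\Re z<1/2\}$ immediately after hitting the line $\Re z=1/2$. So, on this event, an initial piece of the path reaches $\{\Re z<1/2\}$ while staying at a positive distance from $\Sigma^*$ and from $\{\Re z=1-\tau\}$. Fatou's lemma gives $\liminf_{\delta\to0}p_\delta\ge2\kappa^*$. We fix $\delta$ with $p_\delta>b$.

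*Bounds on $\Delta_j$.* The singularities of $\Delta_j$ near $\overline{D_\delta}$ belong to $\{1\}\cup\Sigma_{a_j}\cup\lambda_j^{-1}(\{1\}\cup\Sigma_{a_j'})$. For large $j$, the points of this set with $|\Im z|\le1/\delta+1$ are within $\delta/2$ of $\Sigma^*$. By Lemma 2, $\Delta_j$ is then analytic near $\overline{D_\delta}$ and bounded there uniformly in $j$.

On the line $\Re z=1/2-\delta$, the Cauchy–Schwarz inequality and (8) give, for large $j$,

$$|\Delta_j(z)|\le\frac{d_j}\gamma\Big(2\int_1^\infty x^{(1-2\delta)/\gamma}(\bar F_j+\bar G_j)(x)\,\frac{dx}x\Big)^{1/2}\le Cd_j.$$

Applying (9) at the exit time of $D_\delta$ yields $|\Delta_j(\gamma)|\le Cd_j^{\,p_\delta}$. This contradicts (10). ∎

We turn to the lower bounds. Let $\Sigma\subset\{1\le\Re z<1-\tau\}$ be closed and let $w$ be as in Section 2.2. Denote by $\mathcal V$ the set of functions on $[0,\infty)$ of the form

$$v(s)=\Re\sum_{j=1}^Nb_je^{(1-z_j)s}+\tilde r(s),\qquad z_j\in\Sigma,\qquad\sum_{j=1}^N|b_j|\,w(\Im z_j)\le1,\tag{11}$$

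where $N\ge0$, the $b_j$ are complex, and $\tilde r$ is continuous with $|\tilde r(s)|\le e^{\tau s}$. The set $\mathcal V$ is convex and symmetric, and its members are bounded by $2$. Put

$$\|v\|^2=\int_0^\infty v^2e^{-s}ds,\qquad\mathcal L(v)=\int_0^\infty v\,e^{(\gamma-1)s}ds,\qquad m(\varepsilon)=\sup\{\mathcal L(v):v\in\mathcal V,\ \|v\|\le\varepsilon\}.$$

Let $\sigma$ be the hitting time of $\{\Re z=1/2\}\cup\Sigma\cup\{\Re z=1-\tau\}$, and let

$$J=\mathbb E\big[\log w(\Im B_\sigma);\ B_\sigma\in\Sigma\big].$$

**Lemma 4.** *There is $C>0$, depending only on $\gamma$ and $\tau$, such that $m(\varepsilon)\ge C^{-1}e^{-J}\varepsilon^{2\kappa(\Sigma)}$ for all $\varepsilon\in(0,1]$.*

**Proof of Lemma 4.** We may assume $J<\infty$. Write $m=m(\varepsilon)$, which is finite. The choice $v(s)=\varepsilon e^{\tau s}$ shows that

$$m/\varepsilon\ge1/(1-\gamma-\tau).\tag{12}$$

*Duality.* Let $V$ be the real span of $\mathcal V$, and $|\cdot|_{\mathcal V}$ the gauge of $\mathcal V$. By homogeneity,

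$$|\mathcal L(v)|\le m|v|_{\mathcal V}+(m/\varepsilon)\|v\|,\qquad v\in V.$$

Use the Hahn–Banach theorem to extend $(v,v)\mapsto\mathcal L(v)$ from the diagonal to $V\times V$, dominated by the seminorm $m|v|_{\mathcal V}+(m/\varepsilon)\|v'\|$. This gives $\mathcal L=\mathcal L_1+\mathcal L_2$ with $|\mathcal L_1|\le m$ on $\mathcal V$ and $|\mathcal L_2|\le(m/\varepsilon)\|\cdot\|$. By the Riesz theorem, there is a real function $k$ with $\|k\|\le m/\varepsilon$ and

$$\Big|\int_0^\infty\big(e^{\gamma s}-k(s)\big)v(s)e^{-s}ds\Big|\le m,\qquad v\in\mathcal V.\tag{13}$$

*An analytic function.* For $\Re z>1/2$, let

$$K(z)=\int_0^\infty k(s)e^{-zs}ds,\qquad\varphi(z)=\frac{1-(z-\gamma)K(z)}z=\frac{z-\gamma}z\Big(\frac1{z-\gamma}-K(z)\Big).$$

The function $\varphi$ is analytic, and $\varphi(\gamma)=1/\gamma>1$. Since $|z-\gamma|\le|z|$ on this half-plane, $|\varphi|\le2+|K|$. In particular, $\varphi$ is bounded on every half-plane $\{\Re z\ge1/2+\delta\}$.

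Apply (13) to the admissible multiples of $\Re(e^{i\theta}e^{(1-z)s})$, for all real $\theta$. We obtain

$$|\varphi(z)|\le m\,w(\Im z)\ \text{ on }\Sigma,\qquad|\varphi(z)|\le m\ \text{ on }\{\Re z=1-\tau\}.\tag{14}$$

*Stopping.* For $0<\delta\le(\gamma-1/2)/2$, let $\sigma_\delta$ be the hitting time of $\{\Re z=1/2+\delta\}\cup\Sigma\cup\{\Re z=1-\tau\}$. Let $A_\delta=\{\Re B_{\sigma_\delta}=1/2+\delta\}$ and $q_\delta=\mathbb P(A_\delta)$. Continuity of the paths gives $q_\delta\downarrow2\kappa(\Sigma)$ as $\delta\downarrow0$.

Outside $A_\delta$ we have $\sigma_\delta=\sigma$. Since $\log w\ge0$, (14) gives

$$\mathbb E\big[\log|\varphi(B_{\sigma_\delta})|;A_\delta^c\big]\le(1-q_\delta)\log m+J.$$

On $A_\delta$, $B_{\sigma_\delta}$ is the first point where $B$ meets the line $\Re z=1/2+\delta$. That point has a Cauchy density, bounded by $2/(\pi(\gamma-1/2))$. By Plancherel's theorem,

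$$\int|K(1/2+\delta+iy)|^2dy\le2\pi(m/\varepsilon)^2.$$

Together with (12), this gives $\mathbb E[|\varphi(B_{\sigma_\delta})|^2;A_\delta]\le C(m/\varepsilon)^2$. By Jensen's inequality,

$$\mathbb E\big[\log|\varphi(B_{\sigma_\delta})|;A_\delta\big]\le\frac{q_\delta}2\log\frac{C(m/\varepsilon)^2}{q_\delta}\le q_\delta\log(m/\varepsilon)+C.$$

Inequality (9) now yields $0\le\log m-q_\delta\log\varepsilon+J+C$. Let $\delta\to0$ to conclude. ∎

**Lemma 5.** *Let $a,a'$ be shapes, let $\Sigma=\Sigma_a\cup\Sigma_{a'}$ and assume $J<\infty$. There is $C_1>0$, depending only on $(\alpha,\gamma,\tau)$, with the following property. For all large $n$, there are continuous distributions $F_1\in\mathcal F(\gamma,a)$ and $F_2\in\mathcal F(\gamma,a')$, whose functions $g$ are trigonometric polynomials with $\int w\,d|\xi|\le1$, such that every estimator $T_n$ satisfies*

$$\max_{i=1,2}\mathbb E_{F_i}\big|T_n-\mathbb C_\alpha[F_i]\big|\ge C_1e^{-J}n^{-\kappa(\Sigma)}.$$

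**Proof of Lemma 5.** Take $\varepsilon=n^{-1/2}$, and choose $v\in\mathcal V$ with $\|v\|\le\varepsilon$ and $\mathcal L(v)\ge m(\varepsilon)/2$. Write $v=v_1-v_2$, where $v_1$ collects $\tilde r$ and the terms of (11) with $z_j\in\Sigma_a$. The remaining terms have $z_j\in\Sigma_{a'}$, and both $v_1$ and $v_2$ belong to $\mathcal V$.

Let $\bar v_i=\int_0^\infty v_ie^{-s}ds$. Let $F_i$ be the law of $e^{\gamma S}$, where $S$ has density

$$f_i(s)=e^{-s}\Big(1+\frac{v_i(s)-\bar v_i}8\Big)\ge\frac{e^{-s}}2,\qquad s\ge0.$$

Integration gives

$$e^s\bar F_1(e^{\gamma s})=1-\frac{\bar v_1}8+\frac18\Re\sum_{z_j\in\Sigma_a}\frac{b_j}{z_j}e^{(1-z_j)s}+\frac{e^s}8\int_s^\infty\tilde r(u)e^{-u}du,$$

and similarly for $F_2$. Since $|z_j|\ge1$ and $M\ge2$, both distributions belong to the stated classes.

The chi-square divergence between $f_1$ and $f_2$ is at most $\|v\|^2/32\le1/(32n)$. The total variation distance between the laws of the two samples is therefore at most $1/2$. By Le Cam's two-point inequality, the maximal risk is at least $|\mathbb C_\alpha[F_1]-\mathbb C_\alpha[F_2]|/4$.

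Finally, $|\bar v_1-\bar v_2|\le\varepsilon$ and $\sup|\bar F_1-\bar F_2|\le\varepsilon$, while

$$\mu_{F_1}-\mu_{F_2}=\frac18\Big(\mathcal L(v)-\frac{\bar v_1-\bar v_2}{1-\gamma}\Big).$$

Lemma 1 then gives

$$(1-\alpha)\big|\mathbb C_\alpha[F_1]-\mathbb C_\alpha[F_2]\big|\ge m(\varepsilon)/16-O(\varepsilon).$$

As $2\kappa(\Sigma)<1$, the claim follows from Lemma 4. ∎

**Proof of Theorem 1.** Part (i) is Lemma 5 with $w\equiv1$.

For part (ii), let $F\in\mathcal F(\gamma,\mathcal A)$. The quantity $(\sqrt{\bar F_n}-\sqrt{\bar F})^2$ is at most $(\bar F_n-\bar F)^2/\bar F$, and at most $\bar F_n+\bar F$. By (8),

$$\mathbb E_F\,d(F_n,F)^2\le\int_1^\infty\min\Big(\frac1n,\frac{6M}x\Big)\frac{dx}x\le\frac{\log n+6M}n.$$

The triangle inequality gives $d(\widehat F_n,F)\le2d(F_n,F)+1/n$. By Lemmas 1 and 3 and Jensen's inequality, the risk is $O((\log n/n)^{b/2})$, uniformly in $F$, for every $b\in(0,2\kappa^*)$. ∎

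**Proof of Corollary 1.** Starting from $\gamma$, the probability of leaving the strip on the left is $2\kappa_\tau$. Starting from a point of $\Sigma_a$, it is $(\rho-\tau)/(1/2-\tau)$. The strong Markov property gives (5).

For (i), we use Kakutani's theorem: planar Brownian motion hits a compact set with positive probability if and only if the set has positive logarithmic capacity (Mörters and Peres, 2010, Chapter 8). So $h(E)=0$ when $E$ has capacity zero.

Otherwise, take a compact subset $\Sigma'$ of $\Sigma_a$ with positive capacity. The probability of hitting $\Sigma'$ before leaving the strip is a non-negative harmonic function of the starting point, on the connected complement of $\Sigma'$ in the strip. If it vanished at $\gamma$, it would vanish identically. Applying the strong Markov property at the successive returns to two vertical lines inside the strip, one on each side of $\Sigma'$, we would find that $B$ never hits $\Sigma'$. This is a contradiction, so $h(E)>0$.

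For (ii) and (iii), (5) gives

$$\kappa(\Sigma_a)-\kappa_\rho=\frac{\rho-\tau}{1-2\tau}\big(h(\mathbb R)-h(E)\big).$$

If $E\ne\mathbb R$, then with positive probability $B$ stays in a thin tube that passes through a gap of $\Sigma_a$ and leaves the strip on the right. Hence $h(E)<h(\mathbb R)$. Lastly, $h(\mathbb R)=\int P$ and $h(E)\ge\int_EP$. ∎

**Proof of Theorem 2.** For the lower bound, we may assume $J(w)<\infty$. Apply Lemma 5 with $a=a'=(\rho,\mathbb R)$. Then $\kappa(\Sigma)=\kappa_\rho$ and $J=J(w)$, and $F_1,F_2\in\mathcal G(\gamma,\rho,w)$.

For the upper bound, fix a real number $\Lambda<J(w)$. Below, $C$ does not depend on $w$, $\Lambda$ or $n$. The constants $C'$ may depend on $w$ and $\Lambda$, but not on $n$ or $F$.

*Construction of a filter.* By lower semicontinuity and monotone convergence, there is an even, continuous, compactly supported $f$ with $0\le f\le\log w$ and $\int fP>\Lambda$. Let $u$ be the bounded harmonic function on $\{1/2<\Re z<1-\rho\}$ with boundary values $0$ on the left and $f(\Im z)$ on the right. It is continuous on the closed strip, it vanishes at infinity, and $u(\gamma)=\int fP$.

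For small $\eta>0$, the function $z\mapsto u(\gamma+(1-\eta)(z-\gamma))$ differs from $u$ by at most $1$ on the closed strip. It is bounded and harmonic on a strictly wider strip, where it is the real part of an analytic function $H$ that is real on the real axis. Define

$$\Phi(z)=\frac{z-1}{\gamma-1}\exp\big((z-\gamma)^2+H(z)-H(\gamma)\big).$$

Then $\Phi(\gamma)=1$, $\Phi(1)=0$ and

$$|\Phi(1/2+iy)|\le Ce^{-\Lambda}e^{-y^2/2},\qquad|\Phi(1-\rho+iy)|\le Ce^{-\Lambda}w(y).\tag{15}$$

Moreover, for some $\delta\in(0,\rho-\tau)$, we have $|\Phi(x+iy)|\le C'e^{-y^2/2}$ whenever $1/2\le x\le1-\rho+\delta$. Let

$$\nu(t)=\frac1{2\pi i}\int_{\Re z=x}e^{(z-\gamma)t}\,\frac{\Phi(z)}{z-\gamma}\,dz,\qquad\gamma<x\le1-\rho+\delta.$$

This real function does not depend on $x$. By the residue theorem, the same integral over $\Re z=1/2$ equals $\nu(t)-1$. Hence $\nu$ is bounded, and

$$|\nu(t)|\le C'e^{(1-\gamma-\rho+\delta)t},\qquad t\in\mathbb R.\tag{16}$$

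Fourier inversion, Plancherel's theorem and (15) give

$$\int_{\mathbb R}e^{(\gamma-z)t}\nu(t)\,dt=\frac{\Phi(z)}{z-\gamma},\qquad\gamma<\Re z\le1-\rho,\tag{17}$$

$$\int_{\mathbb R}e^{(2\gamma-1)t}(1-\nu(t))^2dt\le Ce^{-2\Lambda}.\tag{18}$$

*The estimator.* Put $t_n=(\log n)/(1-2\rho)$, so that $e^{-(1-\gamma-\rho)t_n}=n^{-\kappa_\rho}$. Define

$$\tilde\mu_n=1+\gamma\int_0^\infty e^{\gamma s}\bar F_n(e^{\gamma s})\big(1-\nu(s-t_n)\big)ds,\qquad T_n=\frac{\tilde\mu_n+\Psi(F_n)}{1-\alpha}.$$

By Lemma 1, $\mathbb E|\Psi(F_n)-\Psi(F)|\le qn^{-1/2}=o(n^{-\kappa_\rho})$. It remains to study $\tilde\mu_n$.

*Bias.* For $F\in\mathcal G(\gamma,\rho,w)$, we have $\mu_F-\mathbb E\tilde\mu_n=\gamma(S_{n,1}+S_{n,2}+S_{n,3}-S_{n,4})$, where

$$S_{n,1}=c\int_{\mathbb R}e^{(\gamma-1)s}\nu(s-t_n)\,ds,\qquad S_{n,2}=\int_{\mathbb R}e^{(\gamma-1+\rho)s}g(s)\nu(s-t_n)\,ds,$$

$$S_{n,3}=\int_0^\infty e^{(\gamma-1)s}r(e^s)\nu(s-t_n)\,ds,\qquad S_{n,4}=\int_{-\infty}^0e^{(\gamma-1)s}\big(c+e^{\rho s}g(s)\big)\nu(s-t_n)\,ds.$$

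*Term $S_{n,1}$.* It vanishes, by (17) and $\Phi(1)=0$.

*Term $S_{n,2}$.* Apply Fubini's theorem, (17) at $z=1-\rho-i\omega$, and (15). This gives

$$|S_{n,2}|\le Ce^{-\Lambda}n^{-\kappa_\rho}\int w\,d|\xi|\le Ce^{-\Lambda}n^{-\kappa_\rho}.$$

*Terms $S_{n,3}$ and $S_{n,4}$.* By (16) and $0<\delta<\rho-\tau$, both are at most $C'e^{-\delta t_n}n^{-\kappa_\rho}$ in absolute value.

*Variance.* By (8),

$$0\le n\operatorname{Cov}\big(\bar F_n(e^{\gamma s}),\bar F_n(e^{\gamma s'})\big)\le3Me^{-(s+s')/2}e^{-|s-s'|/2}.$$

Convolution with $e^{-|s|/2}$ has norm $4$ on $L^2(\mathbb R)$. Using (18),

$$\operatorname{Var}(\tilde\mu_n)\le\frac{12M}n\int_0^\infty e^{(2\gamma-1)s}\big(1-\nu(s-t_n)\big)^2ds\le\frac{Ce^{-2\Lambda}e^{(2\gamma-1)t_n}}n=Ce^{-2\Lambda}n^{-2\kappa_\rho}.$$

All these bounds are uniform in $F$. Therefore $\limsup n^{\kappa_\rho}R_n(\mathcal G(\gamma,\rho,w))\le Ce^{-\Lambda}$. Let $\Lambda\uparrow J(w)$ to finish the proof. ∎

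**Proof of Corollary 2.** Since $0<2\pi\kappa_\rho<\pi$, formula (4) shows that $P(\omega)\,e^{2\pi|\omega|/(1-2\rho)}$ is bounded away from zero and infinity. So (6) is equivalent to $J(w)=\infty$, and Theorem 2 applies. ∎

**Proof of (7).** Let $W=1/2-\rho$ and $\zeta=z-1+\rho$, so that the strip becomes $|\Re\zeta|<W$. On $0<\Re\zeta<W$, the function $\psi(\zeta)=(b-\cos(\pi\zeta/W))^{-1/2}$ is analytic, and it decays exponentially as $|\Im\zeta|\to\infty$. It is real on the line $\Re\zeta=W$ and on the slit. It is purely imaginary on the rest of the imaginary axis.

Hence $\Re\int_\zeta^W\psi$ is bounded, vanishes on $\Re\zeta=W$, and is constant on the slit. Its normal derivative vanishes on the rest of the imaginary axis. Its even reflection, divided by $\int_0^W\psi$, is therefore the bounded harmonic function equal to $1$ on the slit and to $0$ on both sides of the strip. Evaluating it at $\zeta=-(1-\gamma-\rho)$ and substituting $\theta=\pi\zeta/W$ in the integrals gives (7). ∎
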